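\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prb}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DM}{\mathcal{D}_{\mathcal{M}}}
\newcommand{\Lt}{\mathsf{L}_\theta}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\ft}{\widetilde{f}}

\title{A One-Edge Exchange Proof for Smoothing\\ with Random Multi-Type Spanning Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
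Random spanning subgraphs give Monte-Carlo solvers for Laplacian systems. Jaquard, Amblard, Barthelmé and Tremblay showed, using determinantal point processes, that transporting a signal from the roots of a random multi-type spanning forest gives an unbiased estimator for Tikhonov smoothing under a unitary connection. We prove this by substituting the estimator into the linear system: the terms cancel in pairs when a single edge is redirected. The proof uses no determinant, random walk or earlier theorem, and it covers arbitrary edge weights, regularization parameters and connections. We also show that the variance formula in their theorem is in general only an upper bound, and we prove the exact one.
\end{abstract}

\section*{Introduction}

In angular synchronization and in the processing of vector fields, the values of a signal at two adjacent nodes can be compared only after one of them has been rotated. The rotations $e^{\iota\theta_{(i,j)}}$ attached to the edges form a \emph{connection}, and the basic computational task is to solve linear systems in the \emph{connection Laplacian} $\Lt$.

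\paragraph{Tikhonov smoothing.}
Given a complex signal $g$ and a parameter $q>0$, the smoothed signal $f_*$ minimizes $q\Vert f-g\Vert^2+\langle f,\Lt f\rangle$. Equivalently, it solves
\begin{equation}
(\Lt+q\sI)f_*=qg. \label{eq:system}
\end{equation}
Jaquard, Amblard, Barthelmé and Tremblay~\cite{JABT} estimate $f_*$ at all nodes simultaneously from one random \emph{multi-type spanning forest} (MTSF), a spanning subgraph made of rooted trees and unicycles.

\subsection*{Our contributions}

We give a short, self-contained proof of their main theorem (Theorem~2.4 of~\cite{JABT}, and its weighted form, Theorem~9.1).\footnote{All references to statements of~\cite{JABT} are to the arXiv version.} Informally, it says the following; the precise statement is Theorem~\ref{th:main}.

\begin{thm}
Draw a MTSF from the distribution~\eqref{eq:law}. Transport the value of $g$ at each root throughout its tree, and put $0$ on the unicycles. The mean of the resulting signal is $f_*$.
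\end{thm}

\paragraph{A direct proof.}
We orient the MTSF so that each node has one outgoing edge, and substitute the mean of the estimator into row $i$ of Eq.~\eqref{eq:system}. Each term involves two edges leaving $i$, one supplied by the MTSF and one by the Laplacian. Exchanging them changes the sign of the term, so the sum is zero. The whole computation is the identity~\eqref{eq:antisym}.

\paragraph{A correction to the variance.}
The theorem in~\cite{JABT} also asserts that the mean squared error equals $\Vert g\Vert^2-\Vert f_*\Vert^2$. This assertion is false as stated, already on a triangle, because it does not account for the estimator vanishing on unicycles. We prove the exact formula, show that the stated value is always an upper bound, and determine when the two agree.

\subsection*{Related Work}

The proof in~\cite{JABT} first identifies the law of the MTSF as a determinantal point process, by classifying and evaluating the maximal minors of a twisted incidence matrix as in~\cite{Kenyon11}. It then applies Cramer's rule and the Cauchy--Binet formula, and evaluates a second family of minors. The second half can be replaced by the general theorem expressing a least-squares solution as a determinant-weighted average of solutions of square subsystems~\cite{BTT,DW,KL}, but the first half is then still needed. One can also combine Cramer's rule with an all-minors matrix-tree theorem~\cite{Chaiken}; see~\cite{SZ} for a recent treatment of signed digraphs by minors.

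Two other routes are known. Catanzaro, Chernyak and Klein~\cite{CCK} prove a closely related projection formula for forests of unicycles without determinants. They exchange an arbitrary pair of edges, which calls for twisted homology and a case analysis on the position of these edges relative to the cycles. The last supplementary section of~\cite{JABT} relates the estimator to a Feynman--Kac formula through a variant of Wilson's algorithm. That route rests on the correctness of the algorithm~\cite{KK,FB22,FB24}, which assumes $\cos\theta_C\geq0$ for every cycle $C$.

Our argument combines two existing ideas. The first, and the closest earlier work, is the proof of the harmonic tree formula for Markov chains by Pitman and Tang~\cite[Section~2]{PT}. They check harmonicity by redirecting the edge that leaves one node, in a setting with no connection and no cycles. The second is the weight ``one minus the holonomy'' for a directed cycle, which appears in the determinant expansions of Chaiken~\cite{Chaiken} and Forman~\cite{Forman}. What we add is the observation that this weight makes the exchange of~\cite{PT} work under a connection, so that the determinant need never be introduced. For the variance, we condition on the edges of the forest, as is done for Rao--Blackwellization in~\cite{PABT,JABT}.

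\subsection*{Organisation of the Paper}

Section~\ref{sect:background} fixes notation. Section~\ref{sect:estimator} states the theorem, explains the cancellation, and gives the counterexample to the uncorrected variance formula. The Supplementary Material contains the complete proofs, written for weighted graphs.

\section{Background}
\label{sect:background}

Throughout, $\cG=(\cV,\cE)$ is a finite simple graph. Each edge $\{i,j\}$ has two orientations, $(i,j)$ and $(j,i)$. A signal is an element of $\C^\cV$.

\subsection{Connection Laplacian}

A unitary connection assigns to each oriented edge a number $\psi_{(i,j)}=e^{\iota\theta_{(i,j)}}$ of modulus one, with $\psi_{(j,i)}=\overline{\psi_{(i,j)}}$. Transport along a path $p$ is multiplication by the product $\psi_p$ of these numbers over the edges of $p$. For a cycle $C$ traversed once, the \emph{holonomy} is $\psi_C=e^{\iota\theta_C}$. Reversing $C$ conjugates $\psi_C$ and leaves $\cos\theta_C$ unchanged. The cycle is \emph{inconsistent} if $\psi_C\neq1$.

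The connection Laplacian and its quadratic form are
\begin{equation}
(\Lt f)(i)=\sum_{j\sim i}\bigl(f(i)-\psi_{(j,i)}f(j)\bigr),
\qquad
\langle f,\Lt f\rangle=\sum_{\{i,j\}\in\cE}\bigl|f(i)-\psi_{(j,i)}f(j)\bigr|^2 .
\label{eq:laplacian}
\end{equation}
Thus $\Lt$ is Hermitian and positive semi-definite, and $f_*=\sK g$ with $\sK=q(\Lt+q\sI)^{-1}$.

\subsection{Multi-Type Spanning Forests}

A MTSF~\cite{Kenyon17,FB22,JABT} is a spanning subgraph in which every connected component is either a tree with one distinguished node, its \emph{root}, or a \emph{unicycle}, that is, a component with exactly one cycle. A tree may consist of a single node. We regard a MTSF $\phi$ as the set of its roots and edges, and write $\mathcal{C}(\phi)$ for its set of unoriented cycles. The distribution $\DM$ on MTSFs is
\begin{equation}
\prb(\phi)\propto q^{|\phi\cap\cV|}\prod_{C\in\mathcal{C}(\phi)}(2-2\cos\theta_C).
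\label{eq:law}
\end{equation}

\section{The MTSF Estimator for Tikhonov Smoothing}
\label{sect:estimator}

\subsection{Mean and Variance}

If the node $i$ lies in a tree of $\phi$, let $r$ be the root of that tree and $p$ the path from $r$ to $i$ in it. The estimator of~\cite{JABT} is
\begin{equation}
\ft(i)=\ft(i,\phi,g)=
\begin{cases}
\psi_p\,g(r) & \text{if $i$ lies in a tree of $\phi$,}\\
0 & \text{if $i$ lies in a unicycle of $\phi$.}
\end{cases}
\label{eq:estimator}
\end{equation}

\begin{thm}
\label{th:main}
Let $\phi\sim\DM$, and let $u_i$ be the probability that $i$ lies in a unicycle of $\phi$. For every unitary connection and every signal $g$,
\begin{align}
\E\bigl(\ft\,\bigr)&=f_*, \label{eq:mean}\\
\E\bigl(\Vert\ft-f_*\Vert^2\bigr)&=\langle g,(\sI-\sK^2)g\rangle-\sum_{i\in\cV}u_i\,|g(i)|^2. \label{eq:variance}
\end{align}
\end{thm}

This is the unweighted case of Theorem~\ref{th:weighted}, proved in Section~\ref{supp:main} of the Supplementary Material.

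The role of the unicycles can be seen in advance. Direct each tree towards its root, and suppose that a neighbor $j$ of $i$ reaches its root through $i$. For the trivial connection, $i$ and $j$ receive the same value, and the edge $\{i,j\}$ contributes nothing to $(\Lt\ft)(i)$. In general it contributes $(1-h)\ft(i)$, where $h$ is the holonomy of the cycle that would close if $i$ were redirected to $j$. If we give that directed cycle the weight $1-h$, the redirected configuration cancels this contribution. Adding the weights of the two directions of a cycle gives the factor $2-2\cos\theta_C$ of Eq.~\eqref{eq:law}.

\subsection{The Unicycle Term in the Variance}
\label{sect:correction}

The last sum in Eq.~\eqref{eq:variance} is absent from~\cite[Eq.~(2.7)]{JABT}. It is non-negative, and the next statement says when it vanishes.

\begin{prop}
\label{prop:equality}
We have $u_i>0$ if and only if the connected component of $i$ in $\cG$ contains an inconsistent cycle.
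\end{prop}

The proof is in Section~\ref{supp:equality}. In particular, for a connected graph and $g\neq0$, the mean squared error equals $\langle g,(\sI-\sK^2)g\rangle$ if all cycles are consistent, and is strictly smaller otherwise.

\paragraph{A counterexample.}
Take the triangle, with $q=1$, $g\equiv1$ and $\theta_{(1,2)}=\theta_{(2,3)}=\theta_{(3,1)}=\alpha$. Its MTSFs are $1+6+9=16$ rooted forests of weight $1$, on which $\Vert\ft\Vert^2=3$, and the triangle itself, of weight $2-2\cos3\alpha$, on which $\ft=0$. For $\alpha=\pi$ we have $\Lt g=4g$ and $f_*\equiv1/5$, so that
\begin{equation}
\E\bigl(\Vert\ft-f_*\Vert^2\bigr)=3\cdot\frac{16}{20}-\frac{3}{25}=\frac{57}{25},
\qquad\text{whereas}\qquad
\langle g,(\sI-\sK^2)g\rangle=\frac{72}{25}.
\end{equation}
The sampling condition $\cos\theta_C\geq0$ of~\cite{JABT} does not remove the discrepancy: it holds for $\alpha=\pi/6$, where the two quantities differ by $1/3$.

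\begin{rem}
The variance given in~\cite{JABT} for the Rao--Blackwellized estimator $\overline f=\E(\ft\mid\phi\cap\cE)$ needs no correction. Indeed, $\overline f$ is the orthogonal projection of $g$ onto the signals that are preserved by transport within each tree and vanish on the unicycles. Hence $\Vert\overline f\Vert^2=\langle g,\overline f\rangle$, and Eq.~\eqref{eq:mean} gives $\E(\Vert\overline f-f_*\Vert^2)=\langle g,(\sK-\sK^2)g\rangle$.
\end{rem}

\section{Conclusion and Perspectives}

The unbiasedness of the MTSF estimator comes from a cancellation at a single node, with the rest of the configuration held fixed, and its variance comes from moving the root within each tree. The determinantal structure of $\DM$ is needed for neither. One question remains: unlike the other terms in Eq.~\eqref{eq:variance}, the probabilities $u_i$ are not given by a linear-algebraic expression, and we do not know whether they can be computed exactly in polynomial time.

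\newpage
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

From now on, each edge has a weight $w_{ij}=w_{ji}>0$, which multiplies the corresponding term in both sums of Eq.~\eqref{eq:laplacian}. (An edge of weight zero can simply be deleted.) Each node has its own parameter $q_i\geq0$. We write $\sQ=\mathrm{diag}(q_i)$ and $\Vert f\Vert_\sQ^2=\sum_i q_i|f(i)|^2$.

\section{Proof of Theorem~\ref{th:main}}
\label{supp:main}

\paragraph{Weighted statement.}
The distribution $\DM$ becomes $\prb(\phi)=w(\phi)/Z$, where
\begin{equation}
w(\phi)=\prod_{r\in\phi\cap\cV}q_r\prod_{e\in\phi\cap\cE}w_e\prod_{C\in\mathcal{C}(\phi)}(2-2\cos\theta_C),
\qquad Z=\sum_\phi w(\phi).
\label{eq:weightedlaw}
\end{equation}
We assume only that it is defined, that is, $Z>0$. This holds, for instance, if every component of $\cG$ has a node with $q_i>0$.

The matrix $\Lt+\sQ$ is then invertible. Indeed, a signal $f$ in its kernel has $\langle f,\Lt f\rangle+\Vert f\Vert_\sQ^2=0$, so it is preserved by transport along every edge and vanishes wherever $q_i>0$. It therefore vanishes at the roots and on the (inconsistent) cycles of a MTSF of positive weight, and hence everywhere.

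\begin{thm}
\label{th:weighted}
Let $f_*=(\Lt+\sQ)^{-1}\sQ g$. Let $\ft$ be given by Eq.~\eqref{eq:estimator} with $\phi\sim\DM$, and let $u_i$ be the probability that $i$ lies in a unicycle of $\phi$. Then
\begin{align}
\E\bigl(\ft\,\bigr)&=f_*, \label{eq:wmean}\\
\E\bigl(\Vert\ft-f_*\Vert_\sQ^2\bigr)&=\Vert g\Vert_\sQ^2-\Vert f_*\Vert_\sQ^2-\sum_{i\in\cV}q_iu_i\,|g(i)|^2. \label{eq:wvariance}
\end{align}
\end{thm}

Theorem~\ref{th:main} is the case $w\equiv1$, $\sQ=q\sI$, since then $\Vert f_*\Vert^2=\langle g,\sK^2g\rangle$.

\paragraph{Orienting the forest.}
Add a node $\Gamma$, and call \emph{arcs} the oriented edges of $\cG$ together with the pairs $(i,\Gamma)$, $i\in\cV$. Set
\[
a_{ij}=\psi_{(j,i)}\quad(j\neq\Gamma),\qquad a_{i\Gamma}=g(i),\qquad w_{i\Gamma}=q_i,
\]
and write $a_p$ for the product of the $a_{ij}$ over the arcs of a walk $p$. If every signal is extended by $f(\Gamma)=1$, then
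\begin{equation}
\bigl((\Lt+\sQ)f-\sQ g\bigr)(i)=\sum_j w_{ij}\bigl(f(i)-a_{ij}f(j)\bigr),
\label{eq:residual}
\end{equation}
where the sum runs over the arcs $(i,j)$ leaving $i$.

A \emph{successor map} $s$ chooses one arc $(v,s(v))$ for each $v\in\cV$. Let $F_s(v)=a_p$ if the walk $p=(v,s(v),s(s(v)),\dots)$ ends at $\Gamma$, and $F_s(v)=0$ otherwise. Give $s$ the complex weight
\begin{equation}
W(s)=\prod_{v\in\cV}w_{v\,s(v)}\prod_{C\text{ directed cycle of }s}(1-a_C).
\end{equation}
A map with a cycle of length two has weight $0$, because $a_{ij}a_{ji}=1$. Every other map comes from exactly one MTSF $\phi$, by sending the roots to $\Gamma$, choosing one of the two directions of each cycle, and directing all other edges towards the root or the cycle of their component. For each of these choices $F_s=\ft(\cdot,\phi,g)$, and their weights add up to $w(\phi)$, because $(1-a_C)+(1-\overline{a_C})=2-2\cos\theta_C$. Hence
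\begin{equation}
\sum_s W(s)=Z,\qquad \sum_s W(s)F_s=Z\,\E\bigl(\ft\,\bigr).
\label{eq:orient}
\end{equation}

\paragraph{Unbiasedness.}
By Eqs.~\eqref{eq:residual} and~\eqref{eq:orient}, we must show that, for each $i\in\cV$,
\begin{equation}
\sum_s\sum_j W(s)\,w_{ij}\bigl(F_s(i)-a_{ij}F_s(j)\bigr)=0.
\label{eq:goal}
\end{equation}
Freeze $s(v)$ for all $v\neq i$, so that only $k=s(i)$ varies. For each arc $(i,j)$, follow the walk $p=(i,j,s(j),s(s(j)),\dots)$, stopping as soon as it reaches $\Gamma$ or returns to $i$, and put
\[
(x_j,y_j)=
\begin{cases}
(a_p,0)&\text{if it stops at $\Gamma$,}\\
(0,a_p)&\text{if it stops at $i$,}\\
(0,0)&\text{if it never stops.}
\end{cases}
\]
These numbers do not depend on $k$, and
\begin{equation}
F_s(i)=x_k,\qquad a_{ij}F_s(j)=x_j+y_jx_k,\qquad W(s)=c\,w_{ik}(1-y_k),
\label{eq:three}
\end{equation}
where $c$ collects the weights of the frozen arcs and the factors of the cycles that avoid $i$, and does not depend on $k$ either. The first identity is the definition of $F_s$. The second holds because a walk that returns to $i$ continues from there along the arc $(i,k)$. The third holds because $s$ has a cycle $C$ through $i$ exactly when the walk through $k$ returns to $i$, and then $a_C=y_k$.

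Since $x_k=0$ or $y_k=0$, the term of Eq.~\eqref{eq:goal} indexed by $k$ and $j$ is
\begin{equation}
c\,w_{ik}w_{ij}\,(1-y_k)\bigl((1-y_j)x_k-x_j\bigr)
=c\,w_{ik}w_{ij}\,\bigl((1-y_j)x_k-(1-y_k)x_j\bigr).
\label{eq:antisym}
\end{equation}
The right-hand side is antisymmetric in $j$ and $k$, which range over the same set, so its sum over $j$ and $k$ is zero. Summing over the frozen arcs proves Eq.~\eqref{eq:goal}, and hence Eq.~\eqref{eq:wmean}.

\paragraph{Variance.}
Condition on the edge set $\phi\cap\cE$. Let $T$ be the node set of one of its trees, and write $q(T)=\sum_{i\in T}q_i$, which is positive almost surely. By Eq.~\eqref{eq:weightedlaw}, the root of $T$ is $r$ with conditional probability $q_r/q(T)$. In that case $|\ft|=|g(r)|$ throughout $T$, so $T$ contributes $q(T)|g(r)|^2$ to $\Vert\ft\Vert_\sQ^2$. Its mean contribution is therefore $\sum_{r\in T}q_r|g(r)|^2$. The unicycles contribute nothing, and so
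\begin{equation}
\E\bigl(\Vert\ft\Vert_\sQ^2\bigr)=\sum_{i\in\cV}q_i(1-u_i)\,|g(i)|^2 .
\end{equation}
As $\E(\ft\,)=f_*$, subtracting $\Vert f_*\Vert_\sQ^2$ gives Eq.~\eqref{eq:wvariance}. \hfill$\blacksquare$

\begin{rem}
Write $\ft=\mathsf{S}_\phi g$. The variance computation in~\cite{JABT} uses the identity $\mathsf{S}_\phi^*\sQ\mathsf{S}_\phi=\sQ$. This matrix is in fact diagonal with entry $q(T)$ at the root of each tree $T$ and $0$ elsewhere, and its mean is $\mathrm{diag}(q_i(1-u_i))$. This accounts for the discrepancy in Section~\ref{sect:correction}.
\end{rem}

\section{Proof of Proposition~\ref{prop:equality}}
\label{supp:equality}

We keep the weighted setting. Let $H$ be the connected component of $i$ in $\cG$. If all cycles of $H$ are consistent, every MTSF with a unicycle in $H$ has weight $0$, and $u_i=0$. Otherwise, extend an inconsistent cycle of $H$ to a unicycle spanning $H$, by attaching the remaining nodes one edge at a time. In any MTSF of positive weight, replace the part lying in $H$ by this unicycle. The result has positive weight and places $i$ in a unicycle, so $u_i>0$. \hfill$\blacksquare$

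\medskip

Consequently, the value $\Vert g\Vert_\sQ^2-\Vert f_*\Vert_\sQ^2$ stated in~\cite[Theorem~9.1]{JABT} always bounds the mean squared error from above. It is attained exactly when $\sQ g$ vanishes on every component of $\cG$ that contains an inconsistent cycle.

\end{document}
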